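\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}

\begin{document}

\title[Semiconcavity around an obstacle]{A short proof of the fractional semiconcavity\\ of the distance around an obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Albano, Basco and Cannarsa proved that the Riemannian distance from a point, in the connected exterior of a compact $C^2$ obstacle, is locally semiconcave with exponent one half away from that point and up to the boundary. We give a short, self-contained proof: we flatten the boundary and use straight segments as competitors. Neither the existence nor the regularity of length minimizers is needed, and it suffices that the metric be locally Lipschitz and the boundary of class $C^{1,1}$. We also recover the optimality of the exponent from the explicit distance around a Euclidean ball.
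\end{abstract}

\subjclass[2020]{49J52, 26B25, 49L25}
\keywords{distance function, state constraints, semiconcave functions}

\maketitle

\section{Introduction and statement of the results}

This note deals with the distance $d$ from a point $k_0\in\R^n$, $n\ge2$, measured along curves that may not enter an obstacle $\Ob$. Our aim is an elementary proof of two results of Albano, Basco and Cannarsa \cite{ABC}:
\begin{itemize}
\item $d$ is semiconcave with exponent $1/2$ up to $\partial\Ob$, and
\item no larger exponent is possible in general.
\end{itemize}
We work under the following assumptions.

\medskip\noindent
(O) $\Ob$ is the closure of a bounded open set with $C^{1,1}$ boundary, and $\R^n\setminus\Ob$ is connected.

\medskip\noindent
(A) $x\mapsto A(x)$ is a locally Lipschitz map from $\R^n$ to the symmetric positive definite $n\times n$ matrices.

\medskip
Put $X=\overline{\R^n\setminus\Ob}$. As usual, the regularity in (O) means that near each boundary point, in suitable orthonormal coordinates, $X$ is the set $\{x_n\ge f(x')\}$ for a function $f$ with Lipschitz gradient.

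For $x\in X$, let $\Gamma[x]$ consist of the absolutely continuous curves $\gamma:[0,+\infty[\,\to X$ which start at $x$ and are \emph{subunit}, that is, $\langle A(\gamma)\dot\gamma,\dot\gamma\rangle\le1$ almost everywhere. Given $k_0\in\R^n\setminus\Ob$, the distance function is
\begin{equation}\label{d}
d(x)=\inf_{\gamma\in\Gamma[x]}\tau(\gamma),\qquad\text{where}\quad
\tau(\gamma)=\inf\{t\ge0\ |\ \gamma(t)=k_0\}.
\end{equation}
It is finite, since by (O) each point of $X$ is joined to $k_0$ by a polygonal line in $X$.

Let $U\subset\R^n$ and $\alpha\in\,]0,1]$. Following \cite{ABC}, we write $u\in SC^\alpha(U)$ if $u$ is locally Lipschitz on $U$ and, for some $C>0$,
\begin{equation}\label{sc}
\lambda u(x)+(1-\lambda)u(y)-u(\lambda x+(1-\lambda)y)\le C\lambda(1-\lambda)|x-y|^{1+\alpha}
\end{equation}
whenever $[x,y]\subset U$ and $\lambda\in[0,1]$. We write $u\in SC^\alpha_{loc}(U)$ if $u\in SC^\alpha(K)$ for every compact set $K\subset U$.

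\begin{theorem}[Boundary regularity]\label{t:main}
Assume {\rm(O)} and {\rm(A)}, and let $k_0\in\R^n\setminus\Ob$. Then the function \eqref{d} belongs to $SC^{\frac12}_{loc}(X\setminus\{k_0\})$.
\end{theorem}

This contains \cite[Theorem 1.2]{ABC}, where $A$ and $\partial\Ob$ are of class $C^2$.

The idea of the proof is the following. Flattening the boundary makes $X$ locally convex, so that every short segment is admissible. The metric is then only Lipschitz, but this is enough. Follow an almost optimal curve from $x$ for a time $r$, and join the point reached to $x+h$ and to $x-h$ by segments. If $r=|h|^{1/2}$, the two segments have total length at most $2r+Cr^3$. Hence the second difference of $d$ is at most a multiple of $r^3=|h|^{3/2}$.

\begin{remark}
In \cite{ABC} the theorem is deduced from an estimate of Cannarsa, Cheng, Mendico and Wang \cite[Proposition 3.9]{CCMW}. That estimate is proved by shifting a minimizer, projecting the shifted curves back onto the constraint, and controlling the velocities of the projections. The method comes from Cannarsa, Capuani and Cardaliaguet \cite{CCC}, where it relies on the maximum principle and on the $C^{1,1}$ regularity of constrained minimizers. Modifying a curve during a time $|h|^{1/2}$ is an idea we take from these papers. See \cite{A} for a survey of the subject.

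The closest argument we know is that of Mitake and Ni \cite{MN} for Neumann problems, which, as they observe, may also be used for state constraints. They avoid the regularity of constrained minimizers by comparing the constrained and the free action up to a cubic error. To do so, they bound the acceleration of a free minimizer through the Euler--Lagrange equation and bend this curve into the domain. They then use the semiconcavity estimates for the free action. Our proof also rests on a cubic error, but it involves no free problem, no minimizer, no Euler--Lagrange equation and no earlier semiconcavity result. On the other hand, \cite{CCC,CCMW,MN} treat Lagrangians that need not be quadratic.

Comparing a short curve with its chord is a familiar device for metrics of low regularity (see, e.g., \cite{LY}), and interior semiconcavity with a power modulus is known for nonsmooth coefficients \cite{CC}. Our point is that, in a flat chart, an argument that uses only chords works equally well at the boundary.
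\end{remark}

The next statement covers both parts of \cite[Proposition 1.1]{ABC}.

\begin{proposition}\label{p:sharp}
Let $\Ob=\overline{B_1(0)}$, $A\equiv I$ and $|k_0|>1$. If $x\in\partial\Ob$ and $d(x)>|x-k_0|$, then $d\notin SC^\alpha(\overline{B_\delta(x)\setminus\Ob})$ for all $\delta>0$ and $\alpha\in\,]\frac12,1]$.
\end{proposition}

The other theorems proved in \cite{ABC} concern the singular set of $d$ when $A\equiv I$, a study continued in \cite{ACS}. We do not reprove them. Remark \ref{r:sing} shows that one of them, on propagation from the boundary of a nonconvex obstacle, fails as stated in $\R^3$.

\section{Proofs}

\subsection{Preliminaries on semiconcave functions}

It is enough to check \eqref{sc} at midpoints. This is standard (cf.\ \cite[Theorem 2.1.10]{CS}), and we include a proof for completeness.

\begin{lemma}\label{l:mid}
Let $u$ be continuous on $U\subset\R^n$, let $C>0$, and suppose that
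\[
u(x+h)+u(x-h)-2u(x)\le C|h|^{3/2}
\]
whenever $[x-h,x+h]\subset U$. Then \eqref{sc} holds with $\alpha=\frac12$ and constant $4C$.
\end{lemma}

\begin{proof}
Let $[x,y]\subset U$ with $x\ne y$. Denote the left side of \eqref{sc} by $g(\lambda)$, and set
\[
N=C|x-y|^{3/2},\qquad \psi(\lambda)=1-\lambda^{3/2}-(1-\lambda)^{3/2}.
\]
The function $g-2N\psi$ vanishes at $0$ and $1$. Suppose that it attains its maximum over $[0,1]$ at an interior point $\lambda$; by symmetry we may take $\lambda\le\frac12$. Then, as $(1-\lambda)^{3/2}$ is convex,
\begin{align*}
N\lambda^{3/2}&\ge 2g(\lambda)-g(2\lambda)-g(0)\\
&\ge2N\big(2\psi(\lambda)-\psi(2\lambda)-\psi(0)\big)\ge2N(2^{3/2}-2)\lambda^{3/2},
\end{align*}
which is false. Thus $g\le2N\psi$. Finally,
\[
\psi(\lambda)=\lambda(1-\sqrt\lambda)+(1-\lambda)(1-\sqrt{1-\lambda})\le2\lambda(1-\lambda).\qedhere
\]
\end{proof}

\subsection{Preliminaries on chords}

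Let $Q\subset\R^n$ be convex and let $G(y)$, $y\in Q$, be symmetric positive definite matrices. Write $|v|_y=\langle G(y)v,v\rangle^{1/2}$ and suppose that, for some $M\ge1$,
\begin{equation}\label{G}
M^{-1}|v|\le|v|_y\le M|v|,\qquad\|G(y)-G(z)\|\le M|y-z|
\end{equation}
for all $y,z\in Q$ and $v\in\R^n$. The energy of a Lipschitz curve $\gamma:[0,1]\to Q$ is
\[
E(\gamma)=\int_0^1|\dot\gamma|_\gamma^2\,dt .
\]
By the \emph{chord} from $y$ to $z$ we mean the curve $t\mapsto(1-t)y+tz$, $t\in[0,1]$. The following lemma is the key estimate.

\begin{lemma}\label{l:chord}
Let $0<r\le1$ and let $\gamma:[0,1]\to Q$ be a Lipschitz curve from $y$ to $z$ with $|\dot\gamma|_\gamma\le r$ a.e. If $y\pm h\in Q$ and $|h|\le r^2$, then the chords $\sigma_\pm$ from $y\pm h$ to $z$ satisfy
\[
E(\sigma_+)+E(\sigma_-)\le2r^2+Cr^4,
\]
where $C$ depends only on $M$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the chord from $y$ to $z$, and put
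\[
v=\dot\sigma=z-y,\qquad w=\gamma-\sigma,\qquad\delta=\|\dot w\|_{L^2(0,1)}.
\]
We have $|\dot\gamma|\le Mr$, and so $|v|\le Mr$. Since $w$ vanishes at $0$ and $1$, we also have $|w|\le\delta$ and $\int_0^1\dot w\,dt=0$. Replacing $G(\gamma)$ by $G(\sigma)$ in $E(\gamma)$ and expanding the square, we get
\begin{align*}
r^2\ge E(\gamma)&\ge\int_0^1|v+\dot w|_\sigma^2\,dt-M^3r^2\delta\\
&\ge E(\sigma)+2\int_0^1\langle G(\sigma)v,\dot w\rangle\,dt+M^{-2}\delta^2-M^3r^2\delta .
\end{align*}
The last integral does not change if the constant matrix $G(y)$ is subtracted from $G(\sigma)$. Its absolute value is therefore at most $M|v|^2\delta\le M^3r^2\delta$. Hence
\begin{equation}\label{one}
E(\sigma)\le r^2+3M^3r^2\delta-M^{-2}\delta^2\le r^2+\tfrac94M^8r^4 .
\end{equation}

Next, $|\sigma_\pm-\sigma|\le|h|\le r^2$, and $\dot\sigma_\pm=v\mp h$ has norm at most $2Mr$. Replacing $G(\sigma_\pm)$ by $G(\sigma)$ gives
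\[
E(\sigma_\pm)\le\int_0^1|v\mp h|^2_\sigma\,dt+4M^3r^4 .
\]
By the parallelogram law, $E(\sigma_+)+E(\sigma_-)\le2E(\sigma)+(2M^2+8M^3)r^4$, and we conclude by \eqref{one}.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

Fix $x_0\in X\setminus\{k_0\}$. Below, $C$ denotes constants that may depend on $x_0$ and on the data, but not on $x$, $y$ or $h$.

\smallskip\noindent
\emph{Step 1: a convex chart.}
If $x_0\in\partial\Ob$, take orthonormal coordinates centered at $x_0$ in which $X$ is locally $\{x_n\ge f(x')\}$, and let $\Phi(x)=(x',x_n-f(x'))$. Otherwise let $\Phi(x)=x-x_0$. Both $\Phi$ and its inverse $\Psi$ are of class $C^{1,1}$. For a small $R\in\,]0,1]$, the neighborhood $U=\Psi(\overline{B_R(0)})$ of $x_0$ does not contain $k_0$, and $Q=\Phi(U\cap X)$ is a ball or a half-ball. On $Q$ set
\[
u=d\circ\Psi,\qquad G=(D\Psi)^T(A\circ\Psi)\,D\Psi .
\]
Then \eqref{G} holds for some $M\ge1$, and for a curve $\sigma$ in $Q$ the quantity $|\dot\sigma|_\sigma$ is the speed of $\Psi\circ\sigma$ in the metric $A$.

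If $\sigma$ is a chord in $Q$, then $\Psi\circ\sigma$, run at unit speed, is a subunit curve in $X$. It can be continued by any element of $\Gamma[\Psi(\sigma(1))]$. Thus, for every $r>0$,
\begin{equation}\label{dp}
u(\sigma(0))-u(\sigma(1))\le\int_0^1|\dot\sigma|_\sigma\,dt\le\frac r2+\frac{E(\sigma)}{2r}.
\end{equation}
The first inequality shows that $u$ is $M$-Lipschitz on $Q$. So $d$ is Lipschitz near $x_0$.

\smallskip\noindent
\emph{Step 2: the estimate in the chart.}
Let $y,y\pm h\in Q$ with $|y|\le R/2$, and suppose that $r=|h|^{1/2}$ satisfies $0<r<R/(2M)$. Choose $\eta\in\Gamma[\Psi(y)]$ with $\tau(\eta)\le u(y)+r^3$.

As long as $\eta$ stays in $U$, the Euclidean speed of $\Phi\circ\eta$ is at most $M$. Since $|y|+Mr<R$, the curve $\eta$ remains in $U$, and so avoids $k_0$, up to time $r$. Hence Lemma \ref{l:chord} applies to $\gamma(t)=\Phi(\eta(rt))$, and the endpoint $z=\gamma(1)$ satisfies
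\[
u(z)\le\tau(\eta)-r\le u(y)-r+r^3 .
\]
Using \eqref{dp} for the chords $\sigma_\pm$ of that lemma, we obtain
\begin{equation}\label{flat}
\begin{split}
u(y+h)+u(y-h)&\le2u(z)+r+\frac{2r^2+Cr^4}{2r}\\
&\le2u(y)+Cr^3=2u(y)+C|h|^{3/2}.
\end{split}
\end{equation}

\smallskip\noindent
\emph{Step 3: back to $X$.}
Let $x,x\pm h\in X$ be sufficiently close to $x_0$, and let $y\in Q$ be the midpoint of the points $y_\pm=\Phi(x\pm h)$. As $\Phi$ is of class $C^{1,1}$,
\[
|y_+-y_-|\le C|h|,\qquad|y-\Phi(x)|\le C|h|^2 .
\]
By \eqref{flat} and the Lipschitz continuity of $u$,
\begin{equation}\label{final}
d(x+h)+d(x-h)\le2u(y)+C|h|^{3/2}\le2d(x)+C|h|^{3/2}.
\end{equation}

Now let $K\subset X\setminus\{k_0\}$ be compact. A finite covering gives $\varepsilon>0$ and a single constant $C$ such that $d(x+h)+d(x-h)-2d(x)\le C|h|^{3/2}$ whenever $x,x\pm h\in K$ and $|h|<\varepsilon$. After increasing $C$, the same holds for $|h|\ge\varepsilon$, because $d$ is bounded on $K$. Lemma \ref{l:mid} then yields $d\in SC^{\frac12}(K)$. \qed

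\subsection{Proof of Proposition \ref{p:sharp}}

Let $\theta(y)\in[0,\pi]$ be the angle between $y$ and $k_0$. For $\rho\ge1$ put
\[
a(\rho)=\arccos(1/\rho),\qquad F(\rho)=\sqrt{\rho^2-1}-a(\rho),
\]
so that $F(1)=0$ and $F'(\rho)=\sqrt{1-\rho^{-2}}$. Let $S$ be the set of points $y\in X$ such that $[y,k_0]$ meets the open unit ball, or equivalently $\theta(y)>a(|y|)+a(|k_0|)$. It is relatively open in $X$ and contains $x$. We use the classical formula
\begin{equation}\label{ball}
d(y)=\theta(y)+F(|y|)+F(|k_0|),\qquad y\in S .
\end{equation}

To verify it, note that the right side is the length of the planar path from $y$ to $k_0$ made of a tangent segment, an arc of length $\theta(y)-a(|y|)-a(|k_0|)$ on the sphere, and a second tangent segment. Conversely, a shortest path $\gamma$ from $y$ to $k_0$ exists by Ascoli's theorem. It touches the sphere, since otherwise it would be straight. With $\rho=|\gamma|$ and $\vartheta=\theta(\gamma)$, the Cauchy--Schwarz inequality gives
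\[
|\dot\vartheta|+F'(\rho)|\dot\rho|\le(\rho^2\dot\vartheta^2+\dot\rho^2)^{1/2}\le|\dot\gamma|\qquad\text{a.e.}
\]
As $\rho$ takes the value $1$, integration proves \eqref{ball}.

Since $F(1+s)\sim\frac{2\sqrt2}3s^{3/2}$ as $s\to0^+$, it follows that
\begin{align*}
d((1+2s)x)+d(x)-2d((1+s)x)&=F(1+2s)-2F(1+s)\\
&\sim\tfrac{2\sqrt2}3\,(2^{3/2}-2)\,s^{3/2}.
\end{align*}
This is incompatible with \eqref{sc} when $\alpha>\frac12$. \qed

\begin{remark}\label{r:sing}
According to \cite[Theorem 1.5]{ABC}, if $A\equiv I$ and $Dd$ has two distinct limit values at $x_0\in\partial\Ob$, then $x_0$ is a limit of points outside $\Ob$ at which $d$ is not differentiable. Formula \eqref{ball} gives a counterexample in $\R^3$.

Take $k_0=(-2,0,0)$ and $x_0=(3,0,0)$. Choose a small smooth convex body in $\{x_3\le0\}$ that coincides with this half-space near $x_0$. Let $\Ob$ be obtained by joining it smoothly to the unit ball through a thin tube in $\{x_3<0\}$. A point $y\notin\Ob$ near $x_0$ has $y_3>0$. The planar path described above then lies in $\{x_3>0\}\cup\{k_0\}$, so it is still admissible. Since enlarging the obstacle cannot decrease $d$, formula \eqref{ball} holds at $y$.

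Thus $d$ is smooth at all points outside $\Ob$ near $x_0$. However, for every $\varphi\in\,]0,\pi[$,
\[
\lim_{t\to0^+}Dd(3,t\cos\varphi,t\sin\varphi)=\tfrac13\big(2\sqrt2,-\cos\varphi,-\sin\varphi\big),
\]
so $Dd$ has infinitely many limit values at $x_0$.
\end{remark}

\end{document}
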